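# Sharp worst-case Wasserstein bounds for non-linear Gaussian filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karvonen and Särkkä bounded the Wasserstein error that a Gaussian filter makes in one time-step. We find the worst-case value of this error, up to absolute constants, for 1-Lipschitz models with bounded second derivatives, standard Gaussian prior and noises, $n\ge5$ states and $m\le n$ measurements. In this class, making the prediction Gaussian can bias the forecast of a nearly Gaussian scalar measurement by order $\sqrt n$ standard deviations. If both model functions have curvature at most $\kappa$, the worst-case bias vanishes exactly when $\kappa=o(n^{-3/4})$. Above this threshold there is a family of models on which the augmented filter profits from the measurement, while no filter that keeps only a fixed number of prediction moments does so uniformly as $n\to\infty$. We also find the worst-case order of the error of one Gaussian projection for every prescribed covariance and curvature bound.

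**Index terms:** Gaussian filtering, Wasserstein distance, lower bounds, Poincaré inequalities, random polynomials

## I. Introduction

The Kalman filter is exact for linear Gaussian systems, and most of its non-linear extensions retain its form by matching moments [2]. The standard Gaussian filter matches them twice in each time-step: first for the prediction and then for the prediction and measurement together. The less common augmented filter does so only once. In this article we determine how large the resulting errors can be, in terms of the dimension and curvature of the model.

### A. Prior work and contributions

Morelande and García-Fernández [3] computed the Kullback–Leibler error of the update. Karvonen and Särkkä [1, Thm. 8] treated prediction and update together, using second-order Poincaré inequalities [4], [5] (see [6], [7] for refinements). Their Wasserstein bound is a sum $C_1+C_2$. The first term accounts for non-Gaussianity and the second for the wrong moments caused by projecting twice. In their numerical example the bound is very conservative and $C_1$ dominates.

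Upper bounds for related filters and nearly linear models appear in [8]–[10]. Wu et al. [11] observed that the augmented unscented filter passes odd moments on to the update and can be more accurate. We know of no earlier matching lower bounds.

We consider 1-Lipschitz model functions, standard Gaussian prior and noises, and dimensions $n\ge5$ and $m\le n$. Let the dynamic and measurement functions have curvatures at most $\alpha$ and $\beta$, and set
$$a=\min\{1,\alpha\sqrt n\},\quad b=\min\{1,\beta\sqrt n\},\quad \eta=ab\sqrt n,\quad \zeta=\min\{m(\alpha+\beta),\sqrt m\}. \tag{1}$$
Theorem 9 gives the following worst-case orders.

| Error | Augmented filter | Standard filter |
|---|---|---|
| Joint distribution | $a\sqrt n+b\sqrt m$ | $a\sqrt n+b\sqrt m$ |
| Measurement distribution | $\zeta$ | $\zeta+\eta$ |
| $L^2$-distance to the best affine state estimate | $0$ | $\eta$ |

The first row is the limit to which the bound of [1] can be improved on this class. The other rows show that, for a scalar measurement, only the standard filter suffers from the state dimension. Theorem 10 shows that keeping any fixed number of higher moments does not move the threshold $\eta\asymp1$.

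Theorem 7 treats arbitrary covariances. Consider the image of a standard Gaussian vector under a map of curvature at most $\kappa$ that does not increase dimension. If its covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the worst-case error of moment matching has order $(\sum_i\min\{\lambda_i,i\kappa^2\})^{1/2}$.

### B. Notational conventions

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\|F\|_p=(\mathbb E|F|^p)^{1/p}$. Jacobians and Hessians are $J_g$ and $H_g$. For a $C^2$ map we put
$$\operatorname{Lip}g=\sup_x\|J_g(x)\|,\qquad \operatorname{Curv}g=\sup_x\sup_{|v|=1}\|H_{v^\top g}(x)\|.$$
The *curvature* $\operatorname{Curv}g$ is thus the Lipschitz constant of $J_g$.

The symbols $G,G_1,G_2$ denote independent standard Gaussian vectors. Positive absolute constants $c,C$ may change between occurrences, and $\lesssim$ and $\asymp$ hide only such constants. We identify $\mathbb C^k$ with $\mathbb R^{2k}$ and always use the real inner product.

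## II. Non-linear Gaussian filtering

We study the system
$$X=f(X_p)+U,\qquad Y=h(X)+V,$$
where $X_p,U\sim\mathcal N(0,I_n)$ and $V\sim\mathcal N(0,I_m)$ are independent, $n\ge5$ and $1\le m\le n$. For $\alpha,\beta>0$, let $\mathcal M$ be the class of $C^2$ pairs $(f,h)$ with
$$\operatorname{Lip}f\le1,\quad \operatorname{Lip}h\le1,\quad \operatorname{Curv}f\le\alpha,\quad \operatorname{Curv}h\le\beta.$$

Write $P_F=\operatorname{Cov}F$, and let $\operatorname{pr}F$ be a Gaussian with the mean and covariance of $F$. The *augmented filter* approximates $Z=(X,Y)$ by $\operatorname{pr}Z$. The *standard filter* uses
$$\widetilde X=\operatorname{pr}X,\qquad \widetilde Z=(\widetilde X,\widetilde Y)=\operatorname{pr}\big(\widetilde X,h(\widetilde X)+V\big).$$
As in [1], all moments are computed exactly. The respective state estimates are
$$\widehat X_{\rm a}=\mathbb EX+K(Y-\mathbb EY),\qquad \widehat X_{\rm s}=\mathbb EX+\widetilde K(Y-\mathbb E\widetilde Y),$$
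with gains $K=\operatorname{Cov}(X,Y)P_Y^{-1}$ and $\widetilde K=\operatorname{Cov}(\widetilde X,\widetilde Y)P_{\widetilde Y}^{-1}$. Since $\widehat X_{\rm a}$ is the best affine estimate, the excess mean-square error of the standard filter is
$$\mathcal E^2=\|\widehat X_{\rm s}-\widehat X_{\rm a}\|_2^2=|\widetilde K(\mathbb EY-\mathbb E\widetilde Y)|^2+\|(\widetilde K-K)P_Y^{1/2}\|_F^2. \tag{2}$$

## III. Wasserstein distance

The distance $\mathrm W_p(F,F')$ is the infimum of $\|F-F'\|_p$ over all couplings. Because $\mathrm W_1\le\mathrm W_2$, we prove upper bounds for $\mathrm W_2$ and lower bounds for $\mathrm W_1$. The upper bounds use two standard facts.

**Proposition 1.**

(i) *Let $F=N+D$, where $N$ is Gaussian and uncorrelated with $D$. If $D'\sim\operatorname{pr}D$ is independent of $(N,D)$, then $N+D'\sim\operatorname{pr}F$. Hence $\mathrm W_2(F,\operatorname{pr}F)^2\le2\operatorname{tr}P_D$.*

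(ii) *If $N,N'$ are Gaussian and $P_{N'}\ge\lambda I$ with $\lambda>0$, then*
$$\mathrm W_2(N,N')\le|\mathbb EN-\mathbb EN'|+\lambda^{-1/2}\|P_N-P_{N'}\|_F.$$

*Proof.* For (i), compare moments and compute $\mathbb E|D-D'|^2$. For (ii), generate both vectors from one standard Gaussian. It then suffices to bound $A=P_N^{1/2}-P_{N'}^{1/2}$. Taking the Frobenius inner product of $P_N^{1/2}A+AP_{N'}^{1/2}=P_N-P_{N'}$ with $A$ gives $\sqrt\lambda\|A\|_F\le\|P_N-P_{N'}\|_F$. ∎

For lower bounds we measure skewness by
$$\operatorname{sk}F=\sup\{\mathbb E\phi(F-\mathbb EF):\phi\text{ is odd and 1-Lipschitz}\}.$$

**Lemma 2.** *If $N$ is integrable and symmetric about its mean, then $\mathrm W_1(F,N)\ge\frac12\operatorname{sk}F$. Moreover, for every matrix $A$ and every partition into blocks,*
$$\operatorname{sk}(AF)\le\|A\|\operatorname{sk}F,\qquad \operatorname{sk}(F_1,\dots,F_l)^2\ge\sum_j(\operatorname{sk}F_j)^2.$$

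*Proof.* Assume $\mathbb EF=0$. If $\phi$ is odd and 1-Lipschitz, then $\mathbb E\phi(N-\mathbb EN)=0$, so
$$\mathbb E\phi(F)\le\mathrm W_1(F,N)+|\mathbb EN|\le2\mathrm W_1(F,N).$$
For the other claims use the test functions $\phi(Ax)$ and $\sum_jc_j\phi_j(x_j)$ with $\sum_jc_j^2=1$. ∎

## IV. Poincaré inequalities

The Gaussian Poincaré inequality (see [1, Thm. 3]) states that
$$\operatorname{Cov}g(G)\le\mathbb E[J_g(G)J_g(G)^\top]. \tag{3}$$
On $\mathcal M$ it gives $I\le P_X\le2I$ and $I\le P_Y,P_{\widetilde Y}\le3I$.

We also need a second-order inequality that is uniform in the covariance. For Lipschitz maps with bounded Hessians and well-conditioned covariance, one could instead use Stein kernels [14]. The proof below uses the martingale coupling of Eldan, Mikulincer and Zhai [12]. Its matrix estimate is a differential form of the Araki–Yamagami inequality [13].

**Lemma 3.** *If $g\in C^2(\mathbb R^{d_1},\mathbb R^{d_2})$ has finite curvature, then*
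$$\mathrm W_2\big(g(G),\operatorname{pr}g(G)\big)^2\le2d_2\sum_{i=1}^{d_2}\mathbb E\|H_{g_i}(G)\|^2.$$

*Proof.* Let $B,B'$ be independent Brownian motions in $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. For $\varepsilon>0$ put
$$\Gamma_t(x)=\mathbb EJ_g(x+\sqrt{1-t}\,G),\qquad R_t=(\Gamma_t\Gamma_t^\top+\varepsilon^2I)^{1/2}.$$
In stochastic integrals these are evaluated at $B_t$. By Lévy's characterisation, $d\widehat B_t=R_t^{-1}(\Gamma_t\,dB_t+\varepsilon\,dB'_t)$ defines a Brownian motion. The Clark–Ocone formula gives
$$F:=g(B_1)-\mathbb Eg(B_1)+\varepsilon B'_1=\int_0^1R_t\,d\widehat B_t.$$
The vector $N=\int_0^1\mathbb E[R_t]\,d\widehat B_t$ is Gaussian and uncorrelated with $F-N$. Proposition 1(i), the Itô isometry and (3) yield
$$\mathrm W_2(F,\operatorname{pr}F)^2\le2\int_0^1t\sum_l\mathbb E\|\partial_lR_t(B_t)\|_F^2\,dt. \tag{4}$$

Fix $t$ and $x$, and put $O=R^{-1}\Gamma$ and $A_l=(\partial_l\Gamma)O^\top$. Then $\|O\|_F^2\le d_2$, and differentiating $R^2$ gives
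$$R\,\partial_lR+(\partial_lR)R=A_lR+RA_l^\top.$$
In an eigenbasis of $R$, the entry $(\partial_lR)_{ij}$ is therefore a convex combination of $(A_l)_{ij}$ and $(A_l)_{ji}$. With $H_i=\mathbb EH_{g_i}(x+\sqrt{1-t}\,G)$ we obtain
$$\sum_l\|\partial_lR\|_F^2\le2\sum_l\|A_l\|_F^2=2\sum_i\|H_iO^\top\|_F^2\le2d_2\sum_i\|H_i\|^2.$$
Insert this in (4), apply Jensen's inequality and let $\varepsilon\to0$. ∎

## V. Extremal maps

This section constructs maps that have small curvature but are non-linear in many directions at once. The first lemma is a version of the Kahane–Salem–Zygmund argument [15].

**Lemma 4.** *For $k\ge1$ and $r\ge2$ there is a complex polynomial map $Q\colon\mathbb C^k\to\mathbb C^k$, homogeneous of degree $r$, such that $|Q(z)|\le|z|^r$ and the average of $|Q|^2$ over the unit sphere is at least $c/\log r$.*

*Proof.* Take independent standard complex Gaussians $\gamma_{j,i_1,\dots,i_r}$ and set
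$$Q_0(z)_j=k^{-1/2}\sum_{i_1,\dots,i_r}\gamma_{j,i_1,\dots,i_r}z_{i_1}\cdots z_{i_r},\qquad M=\max_{|z|=1}|Q_0(z)|.$$
For $|z|=1$ we have $\mathbb E|Q_0(z)|^2=1$ and $\mathbb Ee^{k|Q_0(z)|^2/2}=2^k$.

Cauchy's estimate on circles of radius $1/r$ shows that $Q_0$ is $erM$-Lipschitz on the unit ball. Thus $M$ is at most twice the maximum of $|Q_0|$ on a $1/(2er)$-net of the sphere. Such a net exists with at most $(1+4er)^{2k}$ points, so Jensen's inequality gives
$$\mathbb EM^2\le\frac8k\log\big[2^k(1+4er)^{2k}\big]\le C\log r.$$
For some realisation with $M>0$, the spherical average of $|Q_0|^2$ is at least $M^2/\mathbb EM^2$. Take $Q=Q_0/M$. ∎

Let $d=2k$ and define
$$q(z)=Q(z)e^{-r|z|^2},\qquad \rho(y)=ye^{-|y|^2},\qquad \psi(z,y)=\langle q(z),\rho(y)\rangle.$$
In every dimension $|\rho|\le1/2$, $\operatorname{Lip}\rho\le1$ and $\operatorname{Curv}\rho\le C$. By Cauchy's estimate, the first two derivatives of $Q$ along unit vectors have norm at most $4(1+|z|)^r$. Hence the supremum norms, Lipschitz constants and curvatures of $q$ and $\psi$ are at most $L=C^r$, independently of $k$. The rescaled maps
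$$w(x)=\frac{\sqrt d}{L}\,q\Big(\frac x{\sqrt d}\Big),\qquad \Psi(x,y)=\frac{\sqrt d}{L}\,\psi\Big(\frac x{\sqrt d},\frac y{\sqrt d}\Big)$$
therefore satisfy
$$|w|\le\sqrt d,\qquad \operatorname{Lip}w,\ \operatorname{Lip}\Psi\le1,\qquad \operatorname{Curv}w,\ \operatorname{Curv}\Psi\le d^{-1/2}. \tag{5}$$
Also $w(e^{i\omega}x)=e^{ir\omega}w(x)$, so $\mathbb Ew(G)=0$. If $r=2$, then $w$ is even and $\Psi$ is odd.

The effect of noise on these maps is explicit. If $\xi\sim\mathcal N(0,S)$, weighting the law of $v+\xi$ by $e^{-t|\cdot|^2}$ and normalising gives a Gaussian with mean $(I+2tS)^{-1}v$. Consequently
$$\mathbb E\rho(v+\xi)=\mathbb E\big[e^{-|v+\xi|^2}\big](I+2S)^{-1}v. \tag{6}$$
If $S=sI$, the weighted Gaussian is isotropic, and the mean value property of $Q$ gives
$$\mathbb Eq(v+\xi)=\mathbb E\big[e^{-r|v+\xi|^2}\big](1+2rs)^{-r}Q(v). \tag{7}$$
We bound the scalar factors using $\mathbb Ee^{-t|v+\xi|^2}\ge e^{-t(|v|^2+\operatorname{tr}S)}$.

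**Lemma 5.** *Let $2\le r\le4d$, $0\le\theta\le1$ and $\sigma^2\le2$. For $\omega\in\mathbb R$ put*
$$F_\omega=\big(\tfrac12G+\sigma G_1,\ \theta e^{i\omega}w(\tfrac12G)+\sigma G_2\big)\in\mathbb R^{2d}.$$
*Then $F_\omega$ is centred, its moments of order at most $r$ do not depend on $\omega$, and*
$$\mathbb E\Psi(\operatorname{pr}F_\omega)=0,\qquad \mathbb E\Psi(F_\omega)=\mu\cos\omega\quad\text{with}\quad\mu\ge c^r\theta\sqrt d.$$
*In particular, $\operatorname{sk}F_0\gtrsim\theta\sqrt d$ when $r=2$.*

*Proof.* Write $F_0=(S,T)$. In distribution, $F_\omega=(S,e^{i\omega}T)$ and
$$(e^{it}S,e^{irt}T)=(S,T)\quad\text{for all }t. \tag{8}$$
Consider a monomial of degree at most $r$ in the coordinates of $S,T$ and their conjugates. Let $j$ and $l$ be its degrees in $S$ and $T$, with conjugates counted negatively. By (8), its mean vanishes unless $j+rl=0$. Since $|j|+|l|\le r$, this forces $j=l=0$, and such a monomial is unaffected by $\omega$.

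The same argument shows that $S$ and $T$ are centred and uncorrelated. The two blocks of $\operatorname{pr}F_\omega$ are thus independent. As $\Psi$ is odd in its second argument, $\mathbb E\Psi(\operatorname{pr}F_\omega)=0$.

Now condition on $z=G/(2\sqrt d)$ and apply (6) and (7) with noise covariance $(\sigma^2/d)I$. This gives
$$\mathbb E[\Psi(F_\omega)\mid z]=\frac{\theta\sqrt d}{L^2}\,\chi_1(z)\chi_2(z)\,e^{-r|z|^2}|Q(z)|^2\cos\omega,$$
where $\chi_1(z)\ge17^{-r}e^{-r(|z|^2+2)}$ comes from (7) and $\chi_2(z)\ge e^{-3}/3$ comes from (6). By isotropy neither factor depends on $\omega$.

The direction of $z$ is uniform and independent of $|z|$, and $\mathbb P(1/4\le|z|\le1)\ge c$. Lemma 4 now gives the bound on $\mu$. ∎

**Lemma 6.**

(i) *Let $r=2$ and $1\le l\le d$. Let $w_l$ consist of the $l$ components of $w$ with the largest second moments at $G$. If $0\le\theta\le1$ and $\xi\sim\mathcal N(0,S)$ is independent of $G$ with $S\le I_l$, then*
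$$\operatorname{sk}\big(G,\theta w_l(G)+\xi\big)\gtrsim\theta\sqrt l.$$

(ii) *Let $u_\theta(x)=x/2+\theta(\cos x-e^{-1/2})$ on $\mathbb R$. There is an absolute $\theta_0\in(0,1/4]$ such that $\operatorname{sk}(u_\theta(G)+\sigma G_1)\gtrsim\theta$ for $0\le\theta\le\theta_0$ and $\sigma^2\le2$.*

*Proof.* (i) Put $T=|w_l(G)|^2/l$. Lemma 4 and polar coordinates give $\mathbb E|w(G)|^2\ge cd$, so $\mathbb ET\ge c$. By (3), $\mathbb ET\le1$ and $\operatorname{Var}T\le4\mathbb ET$. Hence $\mathbb ET^2\le5\mathbb ET$.

The function
$$\phi(x,y)=\sqrt l\,\big\langle\rho(w_l(x)/\sqrt l),\rho(y/\sqrt l)\big\rangle$$
is odd and 1-Lipschitz. By (6), its mean at the given centred vector is at least $\theta\sqrt l\,\mathbb E[Te^{-2T}]/(3e)$. Jensen's inequality under the measure weighted by $T/\mathbb ET$ gives $\mathbb E[Te^{-2T}]\ge e^{-10}\mathbb ET$.

(ii) The variable is centred. By parity and Taylor's theorem,
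$$\mathbb E\sin(u_\theta(G)+\sigma G_1)=e^{-\sigma^2/2}\big[\theta\operatorname{Cov}(\cos\tfrac12G,\cos G)+O(\theta^3)\big].$$
The covariance equals $e^{-5/8}(\cosh\frac12-1)>0$. ∎

## VI. Sharp Wasserstein bounds for Gaussian filters

We first treat a single projection, without any Lipschitz assumption.

**Theorem 7.** *Let $d_1\ge d_2$ and $\kappa>0$. Let $\Sigma$ be positive-semidefinite with eigenvalues $\lambda_1\ge\dots\ge\lambda_{d_2}$, and put $t_i=\min\{\lambda_i,i\kappa^2\}$. For $p\in\{1,2\}$,*
$$c\Big(\sum_it_i\Big)^{1/2}\le\sup_g\mathrm W_p\big(g(G),\operatorname{pr}g(G)\big)\le2\Big(\sum_it_i\Big)^{1/2},$$
*where the supremum is over $g\in C^2(\mathbb R^{d_1},\mathbb R^{d_2})$ with $\operatorname{Curv}g\le\kappa$ and $\operatorname{Cov}g(G)=\Sigma$.*

*Proof.* Rotate the output so that $\Sigma$ is diagonal. The indices with $\lambda_i\ge i\kappa^2$ form an initial segment $1,\dots,l$. Lemma 3 couples these coordinates to their projection at squared cost at most $2l^2\kappa^2\le4\sum_{i\le l}t_i$. Appending independent Gaussians for the other coordinates costs $2\sum_{i>l}t_i$. This proves the upper bound.

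For the lower bound we build $g$ from blocks that use disjoint inputs, so that the curvature constraint can be checked blockwise. We may assume $\lambda_1>0$. For the first coordinate take $u_\theta(G)$ with $\theta=\min\{\theta_0,\kappa/(2\sqrt{\lambda_1})\}$, scaled to variance $\lambda_1$. The scaling factor lies in $[\sqrt{\lambda_1},2\sqrt{\lambda_1}]$. The curvature is thus at most $\kappa$, and the squared skewness is at least $ct_1$.

Next, for $d=2,4,8,\dots$ with $4d-1\le d_2$ and $\lambda_{4d-1}>0$, consider the coordinates $2d,\dots,4d-1$. Let $\Lambda_1,\Lambda_2$ be the diagonal blocks of $\Sigma$ on their first and second halves. With $r=2$ and $\tau^2=\min\{\lambda_{4d-1},d\kappa^2\}$, use
$$\big(\Lambda_1^{1/2}G,\ \tau w(G)+S^{1/2}G_1\big),\qquad S=\Lambda_2-\tau^2\operatorname{Cov}w(G).$$
Here $S\ge0$ by (3). The block has the required covariance because $w$ is even, and its curvature is at most $\tau/\sqrt d\le\kappa$.

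Let $\sigma^2$ be the smallest diagonal entry of $\Lambda_1$. The matrix $\operatorname{diag}(\Lambda_1^{-1/2},\sigma^{-1}I)$ has norm $1/\sigma$. It maps the block to the vector of Lemma 6(i) with $l=d$ and $\theta=\tau/\sigma$. By Lemma 2, the squared skewness of the block is at least $cd\tau^2\gtrsim d\,t_{4d-1}$.

Make all remaining coordinates linear. Since $t_i/i$ is non-increasing, we have
$$\sum_{i\le7}t_i\lesssim t_1,\qquad \sum_{4d\le i<8d}t_i\lesssim d\,t_{4d-1},$$
with indices restricted to $i\le d_2$. Lemma 2 gives $\operatorname{sk}(g(G))^2\gtrsim\sum_it_i$ and hence the lower bound. ∎

The worst-case order thus increases with every eigenvalue of $\Sigma$. By contrast, the bound in [1, Thm. 5] contains the factor $\|\Sigma^{-1}\|$.

We now return to the filter and the quantities in (1). The next lemma shows that its moment error is controlled by the product of the two non-linearities.

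**Lemma 8.** *Every model in $\mathcal M$ satisfies*
$$|\mathbb EZ-\mathbb E\widetilde Z|+\|P_Z-P_{\widetilde Z}\|_F\lesssim\eta,\qquad \mathrm W_2(Z,\widetilde Z)\lesssim a\sqrt n+b\sqrt m.$$

*Proof.* Translate the state so that $\mathbb EX=0$. Define the residuals of statistical linearisation by
$$e_f(x)=f(x)-\mathbb E[J_f(X_p)]x,\qquad e_h(x)=h(x)-\mathbb E[J_h(\widetilde X)]x.$$
They satisfy
$$\|J_{e_f}(x)\|\le\min\{2,\alpha(|x|+\sqrt n)\},\qquad \|J_{e_h}(x)\|\le\min\{2,\beta(|x|+\sqrt{2n})\}. \tag{9}$$
The vector $D=e_f(X_p)$ is centred. By Stein's identity it is uncorrelated with the Gaussian $X-D$. From (3) and (9) we get $\mathbb E|D|^2\lesssim a^2n$ and
$$\mathbb E|D|^4\le(\mathbb E|D|^2)^2+4\mathbb E\big[|D|^2\|J_{e_f}(X_p)\|^2\big]\lesssim a^4n^2+a^2\|D\|_4^2.$$
So $\|D\|_4\lesssim a\sqrt n$, and the same holds for $\operatorname{pr}D$. The coupling of Proposition 1(i) therefore has
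$$\|X-\widetilde X\|_4\lesssim a\sqrt n,\qquad \|X\|_4+\|\widetilde X\|_4\lesssim\sqrt n.$$

Put $T=e_h(X)$ and $\widetilde T=e_h(\widetilde X)$. By (9) and Hölder's inequality, $\|T-\widetilde T\|_2\lesssim\eta$, which bounds the difference of means. Both $X$ and $\widetilde X$ are $\sqrt2$-Lipschitz images of standard Gaussians, so (3) and (9) give $P_T,P_{\widetilde T}\le Cb^2I$.

Cauchy–Schwarz, applied to each column, gives $\|\operatorname{Cov}(F,F')\|_F\le\|P_F\|^{1/2}\|F'\|_2$. Hence both
$$\operatorname{Cov}(X,T)-\operatorname{Cov}(\widetilde X,\widetilde T)=\operatorname{Cov}(X,T-\widetilde T)+\operatorname{Cov}(X-\widetilde X,\widetilde T)$$
and
$$P_T-P_{\widetilde T}=\operatorname{Cov}(T,T-\widetilde T)+\operatorname{Cov}(T-\widetilde T,\widetilde T)$$
have Frobenius norm at most $C\eta$. Since $P_X=P_{\widetilde X}$ and $h-e_h$ is a linear contraction, the first claim follows.

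Finally, let $Z'=(\widetilde X,h(\widetilde X)+V)$. Then $\mathrm W_2(Z,Z')\lesssim a\sqrt n$. Moreover, $Z'$ is a Gaussian plus the uncorrelated vector $(0,\widetilde T)$. Proposition 1(i) gives $\mathrm W_2(Z',\widetilde Z)\lesssim b\sqrt m$. ∎

**Theorem 9.** *Let $n\ge5$, $1\le m\le n$ and $p\in\{1,2\}$. With all suprema taken over $\mathcal M$,*
$$\sup\mathrm W_p(Z,\widetilde Z)\asymp\sup\mathrm W_p(Z,\operatorname{pr}Z)\asymp a\sqrt n+b\sqrt m, \tag{10}$$
$$\sup\mathrm W_p(\operatorname{pr}Z,\widetilde Z)\asymp\sup|\mathbb EY-\mathbb E\widetilde Y|\asymp\sup\mathcal E\asymp\eta, \tag{11}$$
$$\sup\mathrm W_p(Y,\operatorname{pr}Y)\asymp\zeta,\qquad \sup\mathrm W_p(Y,\widetilde Y)\asymp\zeta+\eta. \tag{12}$$
*The lower bound in (10) holds for every approximation that is symmetric about its mean.*

*Proof. Upper bounds.* The variance of $u^\top\widetilde X+v^\top\widetilde Y$ is at least $(|u|-\sqrt2|v|)_+^2+|v|^2$, so $P_{\widetilde Z}\ge cI$. Lemma 8 and Proposition 1(ii) give $\mathrm W_2(\operatorname{pr}Z,\widetilde Z)\lesssim\eta$. Since $\eta\le a\sqrt n$, both upper bounds in (10) follow.

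The matrices $P_Y,P_{\widetilde Y}$, their inverses and the two cross-covariances have bounded spectral norms. Lemma 8 thus gives $\|K-\widetilde K\|_F\lesssim\eta$, and (2) gives $\mathcal E\lesssim\eta$.

By the chain rule, each component of $Y$ has Hessian norm at most $\alpha+2\beta$ as a function of $(X_p,U,V)$. Lemma 3 and the independent coupling yield
$$\mathrm W_2(Y,\operatorname{pr}Y)\le\min\{\sqrt2\,m(\alpha+2\beta),\sqrt{6m}\}.$$
The triangle inequality gives the other upper bound in (12).

*Lower bounds in (10) and (11).* Take $d=2\lfloor(n-1)/4\rfloor$, so that $2d+1\le n\le4d$. Write $x=(x_0,x_1,x_2,x_3)$ with $x_0\in\mathbb R$, $x_1,x_2\in\mathbb R^d$ and $x_3$ possibly empty. Define
$$f_\omega(x)=\big(0,\ \tfrac12x_1,\ ae^{i\omega}w(\tfrac12x_1),\ 0\big),\qquad h_1(x)=\tfrac12x_0+\tfrac b2\Psi(x_1,x_2), \tag{13}$$
and let the other components of $h$ vanish. By (5) these models belong to $\mathcal M$. The coordinate $X_0$ is standard Gaussian and independent of the others. The pair $(X_1,X_2)$ is the vector $F_\omega$ of Lemma 5 with $\theta=a$ and $\sigma=1$. For $2\le r\le n$, that lemma gives
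$$\mathbb E\widetilde Y=0,\qquad \mathbb EY_1=\Delta\cos\omega,\qquad \Delta=\tfrac12b\mu\ge c^r\eta. \tag{14}$$

Choose $r=2$ and $\omega=0$. Wasserstein distances dominate the difference of means, so the first two lower bounds in (11) follow. The entry of $\widetilde K$ linking $Y_1$ to $X_0$ is $1/(2\operatorname{Var}\widetilde Y_1)\ge1/6$, so (2) gives $\mathcal E\ge\Delta/6$.

The same model has $\operatorname{sk}Z\gtrsim a\sqrt n$. For the other term in (10), take $f=0$ and $h(x)=(\frac b2w_l(x_1),0)$ with $l=\min\{m,d\}\ge m/4$. This model lies in $\mathcal M$, and Lemma 6(i) gives $\operatorname{sk}Z\gtrsim b\sqrt m$. Lemma 2 completes the proof of (10) and of the final assertion.

*Lower bounds in (12).* For each $\kappa>0$ there is a 1-Lipschitz $g_\kappa\colon\mathbb R^m\to\mathbb R^m$ of curvature at most $\kappa$ with
$$\operatorname{sk}\big(g_\kappa(G)+\sigma G_1\big)\gtrsim\min\{m\kappa,\sqrt m\}\qquad(\sigma^2\le2).$$
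For $m\ge4$, use $x\mapsto(x/2,\theta w(x/2))$ from Lemma 5 with $r=2$, $d=2\lfloor m/4\rfloor$ and $\theta=\min\{1,\kappa\sqrt d\}$. For $m\le3$, use $u_\theta$ with $\theta=\min\{\theta_0,\kappa\}$. In both cases ignore the unused inputs and pad the output with zeros.

Now either let $f=(g_\alpha,0)$ and let $h$ select the first $m$ coordinates, or let $f=0$ and $h=g_\beta$. One of these models has $\operatorname{sk}Y\gtrsim\zeta$. Lemma 2 and (14) finish the proof. ∎

Let us compare this with [1]. On $\mathcal M$, the gradient factor of $C_1$ is at least $n+m$ and its covariance factor is bounded below. For $\alpha,\beta\le1$, the models with $f_i=\alpha\sin x_i$, or with $f=0$ and $h_j=\beta\sin x_j$, show that
$$\sup C_1\gtrsim n^2\alpha+nm\beta.$$
For $\alpha,\beta\le n^{-1/2}$ the true order is $n\alpha+\sqrt{nm}\,\beta$. Also, the distance bounded by $C_2$ has the same worst-case order as the whole error once $\beta\ge n^{-1/2}$.

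For $m=1$ and $\alpha=\beta=\kappa$, three thresholds emerge as $n\to\infty$:

- The worst-case joint error vanishes exactly when $\kappa=o(n^{-1})$.
- The worst-case measurement error and excess estimation error of the standard filter vanish exactly when $\kappa=o(n^{-3/4})$.
- The worst-case measurement error of the augmented filter vanishes exactly when $\kappa=o(1)$.

At $\kappa=n^{-1/2}$, the measurement in (13) with $r=2$ and $\omega=0$ has variance at most 3 and is within $Cn^{-1/2}$ of a Gaussian. Yet the standard filter misplaces its mean by at least $c\sqrt n$.

## VII. An example in which higher moments do not help

Call an estimate $\delta(Y)$ an *$r$-moment filter* if the measurable function $\delta$ depends on $f$ only through the moments of $X$ of order at most $r$. It may depend on $h$ in any way. The standard filter is a 2-moment filter. So is any other update applied to $\operatorname{pr}X$, including the exact Bayesian one. Ignoring the measurement gives the mean-square error $\operatorname{tr}P_X$.

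**Theorem 10.** *Let $m=1$, $n\ge5$ and $2\le r\le n$. In every model (13),*
$$\mathbb E|X-\widehat X_{\rm a}|^2\le\operatorname{tr}P_X-\tfrac17.$$
*For every $r$-moment filter there is an $\omega$ such that*
$$\mathbb E|X-\delta(Y)|^2\ge\operatorname{tr}P_X-C^r\eta^{-2}.$$

The proof combines moment matching, a familiar source of statistical lower bounds [16], with the integration by parts behind the van Trees inequality [17].

*Proof.* We have $\operatorname{Cov}(X_0,Y)=1/2$ and, by (3), $\operatorname{Var}Y\le\frac14+\frac12+1$. This gives the first claim.

By Lemma 5, neither $P_X$ nor $\delta$ depends on $\omega$. The rotations in (8) preserve both $\Psi$ and the law of $F_\omega$. Hence every coordinate other than $X_0$ has conditional mean zero given $Y$. It remains to show that the component $\delta_0$ satisfies $\mathbb E(X_0-\delta_0(Y))^2\ge1-11/\Delta^2$ for some $\omega$.

Draw $t$, independently of everything else, from the density $\nu(t)=(2/\Delta)\cos^2(\pi t/\Delta)$ on $[-\Delta/2,\Delta/2]$. Its Fisher information is $4\pi^2/\Delta^2$. Set $\omega=\arccos(t/\Delta)$ and $\Phi(t)=\frac b2\Psi(F_\omega)$, so that
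$$Y=\tfrac12X_0+\Phi(t)+V.$$
By (14), $\mathbb E[\Phi'(t)\mid t]=1$. By (5), the derivative
$$\partial_\omega\Psi(F_\omega)=\big\langle\nabla_y\Psi(F_\omega),\,iae^{i\omega}w(\tfrac12G)\big\rangle$$
has Lipschitz constant at most $\sqrt2+\frac12\le2$ as a function of $(G,G_1,G_2)$. Since $|d\omega/dt|\le2/(\sqrt3\Delta)$, inequality (3) gives $\mathbb E(1-\Phi'(t))^2\le4/(3\Delta^2)$.

Suppose first that $\delta_0$ is smooth and compactly supported. Integrating by parts in $X_0$, $t$ and $V$, respectively, gives
$$2\mathbb E[X_0\delta_0(Y)]=\mathbb E\delta_0'(Y),$$
$$\mathbb E[\delta_0'(Y)\Phi'(t)]=-\mathbb E[\delta_0(Y)\nu'(t)/\nu(t)],$$
$$\mathbb E[\delta_0'(Y)(1-\Phi'(t))]=\mathbb E[\delta_0(Y)V(1-\Phi'(t))].$$
Thus $2\mathbb E[X_0\delta_0(Y)]=\mathbb E[s\,\delta_0(Y)]$, where
$$s=V(1-\Phi'(t))-\frac{\nu'(t)}{\nu(t)},\qquad \mathbb Es^2\le\frac{4/3+4\pi^2}{\Delta^2}.$$
Completing the square,
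$$\mathbb E(X_0-\delta_0(Y))^2\ge1-\tfrac14\mathbb Es^2\ge1-11/\Delta^2.$$
By density this holds for every square-integrable $\delta_0(Y)$, and otherwise the left side is infinite. The left side is an average over $\omega$, so some $\omega$ satisfies the same bound. Now use (14). ∎

If $r$ is fixed and $\alpha=\beta=\kappa$ with $n^{3/4}\kappa\to\infty$, the gain that an $r$-moment filter can guarantee on this family tends to zero. For $\kappa=n^{-1/2}$ this remains true for $2\le r\le c\log n$.

## VIII. Conclusion

Theorem 9 gives the worst-case order of the distance studied in [1], and of both distances into which it is split there, for 1-Lipschitz models with standard Gaussian prior and noises. For a scalar measurement in high dimension, the step that can spoil the state estimate is the reduction of the prediction to its moments. Theorem 10 shows that no choice of update can make up for this loss.

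Our results concern one time-step with exact integration, and the constants in the lower bounds are small. We have not determined the optimal dependence on $r$ in Theorem 10, or the analogue of (11) for ill-conditioned noise.
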